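# Making the Cut: Minimax Rates for the Distribution of Player Talent under Unrestricted Survivorship

Claude

*Autonomous unpublished manuscript*

## Abstract

Players keep their jobs both because of their results and because of what their coaches know about them. We determine how much can be learned about the talent in a league when this process is left unspecified. There are $m$ players with careers of at most $K$ attempts, and each attempt yields a bounded score against a known replacement benchmark. Mean scores are constant within a career and at most $K^{-1/2}$ in size, so skill and luck are comparable. Playing time follows any unknown policy that cannot foresee future outcomes. The target is the distribution of standardized ability, weighted by playing time.

With $M=\min(m,K^2)$, we prove that for each $k\ge2$ the minimax error for the $k$th moment has exact order $M^{-1/2^k}$. Among averages of continuous functions of ability, only those of polynomials can be estimated at a polynomial rate. The whole distribution can still be estimated consistently as $M\to\infty$, and its minimax Wasserstein error is asymptotic to $\pi/(2\log_2\log M)$. Our estimators use the order of the attempts, and no estimator based on career totals is uniformly consistent for the second moment. We also find the optimal moment rates when careers can end only at a limited number of review dates.

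## 1 Introduction

How much do players really differ? How much playing time goes to players who are worse than their replacements? Both questions concern the distribution of true ability, which must be separated from the luck in observed performance.

Susmann and D'Alessandro (2026) give ability a causal definition, *performance above random replacement*, and estimate it from independent and identically distributed attempts. Their football study shows the difficulty with that sampling model. Only 46 of 110 kickers reach the 100 attempts required for inclusion, and none of the 46 is significantly below replacement. The authors connect this to the release of kickers who perform poorly.

Career length can depend on luck, as when a kicker is released after a few misses. It can also depend on ability directly, since coaches watch practices and read scouting reports that the analyst never sees. In basketball, for example, draft position predicts survival even after adjustment for performance (Staw and Hoang, 1995). The methods reviewed below exclude one of these channels or specify a model for them. We leave both open.

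One might expect the talent distribution to be unidentified in this setting. It turns out to be recoverable when careers are long and numerous, at an unusual price. The mean can be estimated at rate $m^{-1/2}$, the second moment at rate $m^{-1/4}$, and the third at rate $m^{-1/8}$. Each further moment halves the exponent again, and no method does better.

**Prior work.** Separating skill from luck is a classical use of empirical Bayes methods in sports (Efron and Morris, 1975; Brown, 2008; Osborne and Levine, 2017). For fixed sample sizes, optimal rates for recovering a mixing distribution are given by Tian et al. (2017), Vinayak et al. (2019), and Wu and Yang (2020). For $m$ bounded normal means, about $\log m/\log\log m$ moments are usable. Cai and Low (2011) found the exact minimax constant for their average absolute value. Our passage from moments to general functionals follows their use of polynomial approximation and moment matching, which goes back to Lepski et al. (1999).

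The closest work relaxes fixed sampling in one direction at a time. Chen (2022) lets precision predict the parameter, but assumes that estimates are centered at the truth given the parameter and the precision. Adusumilli et al. (2026) allow adaptive sampling, with stopping and attrition that are ignorable given past observations. Other approaches model or impute dropout (Wu and Carroll, 1988; Nguyen and Matthews, 2024; Greenshtein and Ritov, 2026). Diggle et al. (2007) use martingale assumptions to recover mean trajectories. We know of no published minimax theory for the ability distribution when both channels are unrestricted.

Our estimator repeatedly applies the identity of Wald (1944), in the spirit of the biased-allocation estimators of Robbins and Zhang (1988). It resembles bounded-velocity tracking (Beneš et al., 1980), and we analyze it by a drift argument of the kind in Hajek (1982). The loss of a power at each step has an analogue in Norris's (1986) lemma on small semimartingales.

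**Contributions.** Under Assumptions A1–A3 of Section 2, which require bounded scores, constant abilities on the scale of luck, and no foresight, we prove the following.

- The minimax rate for each moment of order $k\ge2$ is $M^{-1/2^k}$, with no logarithmic gap (Theorem 1). An explicit one-pass estimator attains it (Theorem 4).
- The risk for the average of any continuous function is governed by polynomial approximation of degree about $\log_2\log M$ (Theorem 2). This gives exact asymptotic constants for the talent distribution and for the value lost to below-replacement players (Theorem 5).
- Career totals do not identify the second moment (Proposition 3).
- If careers consist of up to $J$ guaranteed blocks of at least $k$ attempts, the rate for the $k$th moment passes through $k$ regimes as $J$ grows (Theorem 6).

## 2 Causal Talent Metrics

An attempt has covariates $X$ and a binary outcome $Y$. Fix a pool of replacement players, and let $b(x)$ be the success probability of a uniformly drawn replacement on an attempt of type $x$. We treat $b$ as known and call $\xi=Y-b(X)$ the *score*. Suppose that each attempt by player $a$ is a fresh draw from that player's own law of $(X,Y)$. The mean score is then
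$$\mathsf E[Y\mid A=a]-\mathsf E[b(X)\mid A=a].$$
Under the identification conditions of Susmann and D'Alessandro (2026), this is performance above random replacement from the pool. From here on we work only with scores.

Fix integers $m,K\ge1$ and put $\varepsilon=K^{-1/2}$. A *league* evolves along a filtration $(\mathcal F_i)_{i\ge0}$ that contains everything known to its decision makers. At step $i$ the league either closes permanently or names a player $A_i\in\{1,\dots,m\}$ who has had fewer than $K$ attempts. That player produces an $\mathcal F_i$-measurable score $\xi_i$. We assume:

- **A1. No foresight.** The decision at step $i$ is $\mathcal F_{i-1}$-measurable.
- **A2. Constant ability.** There are $\mathcal F_0$-measurable abilities $\theta_1,\dots,\theta_m$ such that $|\xi_i|\le1$ and $\mathsf E[\xi_i\mid\mathcal F_{i-1}]=\varepsilon\theta_{A_i}$.
- **A3. Skill on the scale of luck.** $|\theta_a|\le1$ for all $a$.

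Decisions may use the true abilities, the past results of all players, and private information. Careers may therefore be dependent. For $K=400$, A3 allows players to be five percentage points above or below replacement. A larger spread is accommodated by dividing the scores by a constant.

The analyst observes only the sequence of pairs $(A_i,\xi_i)$, including the attempts of released players. Let $N_a$ be the number of attempts by player $a$. The *talent distribution* and its functionals are
$$\Gamma=\frac1m\sum_{a=1}^m\frac{N_a}{K}\,\delta_{\theta_a},\qquad \psi(\varphi)=\int\varphi\,d\Gamma .$$
The total mass of $\Gamma$ is observed. After normalization, $\Gamma$ is the law of the ability behind a randomly chosen attempt. We have three uses in mind.

- **Moments.** Write $\psi_k=\psi(x^k)$. The second moment measures the spread of skill, and the third its asymmetry.
- **Value lost below replacement.** For $\varphi_-(x)=\max(-x,0)$, the quantity $m\sqrt K\,\psi(\varphi_-)$ adds up, over the attempts given to below-replacement players, the expected gain from using a replacement.
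- **The whole distribution.** We measure error by $W_1$, the $L_1$ distance between distribution functions on $[-1,1]$. For measures of equal mass, this is the largest difference between integrals of a 1-Lipschitz function.

## 3 Minimax Theory

Define
$$\mathcal R(\varphi)=\inf_{\hat\psi}\ \sup\ \mathsf E\,|\hat\psi-\psi(\varphi)|,\qquad M=\min(m,K^2),$$
where the supremum is over all leagues satisfying A1–A3. Our lower bounds use only *binary leagues*. In these, scores are $\pm1$ and the players' (ability, career) pairs are independent and identically distributed. They correspond to $\xi=2Y-1$ with no covariates.

**Theorem 1 (Moments).**

1. *For all $m,K,k\ge1$, we have $\mathcal R(x^k)\le56\,k\,M^{-1/2^k}$. Also $\mathcal R(x)\le m^{-1/2}$.*
2. *Let $k\ge2$, and let $\varphi$ be continuous on $[-1,1]$ and not a polynomial of degree less than $k$. There are $c>0$ and $M_0$, depending on $\varphi$ and $k$, such that*
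$$\mathcal R(\varphi)\ge c\,M^{-1/2^k}\qquad\text{for all }M\ge M_0 .$$
*This holds even among binary leagues in which the ability distribution of entering players is known and every career has at least $K/2$ attempts.*

A polynomial of degree $k\ge2$ therefore has risk of exact order $M^{-1/2^k}$. For a continuous function that is not a polynomial, even $e^x$, the risk decays more slowly than every power of $M$. When $m\ge K^2$, the two leagues in our proof have identical observable laws. The floor $K^{-2/2^k}$ is thus a failure of identification.

In the restricted class of part 2, the slow rates require both channels of survivorship. If career length is independent of luck given ability, a product of $k$ averages from the first $K/2$ attempts gives an unbiased estimate of $\theta_a^k$. If retention is ignorable, the posterior moment can be used. In either case, weighting by $N_a/K$ gives rate $m^{-1/2}$.

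For general functionals, let $\|\cdot\|_\infty$ be the uniform norm on $[-1,1]$, and let $\mathcal E_n(\varphi)$ be the distance in this norm from $\varphi$ to the polynomials of degree at most $n$. Put
$$d=\log_2\log M .$$

**Theorem 2 (Number of usable moments).** *There are absolute constants $C_0$ and $M_0$ such that, for $M\ge M_0$ and every continuous $\varphi$,*
$$\mathcal E_{d_+}(\varphi)-e^{-d}\|\varphi\|_\infty\ \le\ \mathcal R(\varphi)\ \le\ \mathcal E_{d_-}(\varphi)+e^{-d}\|\varphi\|_\infty ,$$
*where $d_-=\lfloor d-2\log_2d\rfloor$ and $d_+=\lceil d+C_0d/\log d\rceil$. The lower bound holds even among binary leagues in which each career has full length with probability at least $1-5e^{-2d}$.*

The proofs are in Appendices A and B. The idea of the lower bounds is as follows. Suppose the survivors in two leagues differ by $y$ in their $(j+1)$th moment. As outcomes arrive, the difference in their $j$th moments moves like a random walk with volatility $y$. Releasing suitably chosen players can confine this walk to a band of width about $y^2$, and the releases can be made to look the same in both leagues. Repeating this at every level turns a difference $y$ in the $k$th moment into a difference $y^{2^{k-1}}$ in the mean. Only the mean affects the next outcome.

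## 4 Estimation

### 4.1 Estimators Based on Career Totals

With fixed sampling or ignorable retention, the number of attempts and the total score contain all the information about ability in a binary career. Standard substitution and mixture estimators use only these totals. Here that is not enough.

**Proposition 3.** *There is an absolute $c>0$ such that, for every $K\ge7$, two binary leagues have the same law of career lengths and total scores, while their values of $\mathsf E\psi_2$ differ by at least $2c$. Any estimator of $\psi_2$ based on those totals has worst-case error at least $c-m^{-1/2}$.*

### 4.2 Ledger Estimation

For any coefficient $V$ chosen before an attempt, A2 gives
$$\mathsf E\big[\theta^{j-1}\,\varepsilon V\xi\ \big|\ \text{past}\big]=\theta^{j}\,\varepsilon^2V .$$
A known multiple of $\theta^j$ can therefore be exchanged, without bias, for a known multiple of $\theta^{j-1}$. After $k$ exchanges, a multiple of $\theta^k$ becomes observable. Fast exchanges add noise, while slow ones leave a balance outstanding when the career ends. The algorithm below keeps every balance small.

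Fix $k\ge2$ and set
$$r=16M^{-1/2^k},\qquad V_j=\tfrac r4\,M^{1/2^j}\quad(1\le j\le k).$$
We allow weights $v_{a,t}\in[0,1]$ computed from player $a$'s first $t-1$ scores, and target
$$\psi_k^v=\frac1{mK}\sum_a\theta_a^k\sum_{t\le N_a}v_{a,t}.$$
Taking $v\equiv1$ gives $\psi_k$. Taking $v_{a,t}=1\{t>100\}$ describes the talent of players who have already survived 100 attempts.

**Algorithm.** If $r>1$, return $0$. Otherwise process each career in order.

1. **Initialization.** Open accounts $z_0=\dots=z_k=0$.
2. **Transfer step.** At attempt $t$, look for the smallest $j\in\{1,\dots,k\}$ with $|z_j|\ge r$. If there is one, call it *active* and let $s=\operatorname{sign}(z_j)$. With $\xi$ the score of this attempt, update
$$z_j\leftarrow z_j-s\varepsilon^2V_j,\qquad z_{j-1}\leftarrow z_{j-1}+s\varepsilon V_j\xi .$$
3. **Deposit step.** Add $\varepsilon^2v_{a,t}$ to $z_k$, and move to the next attempt.
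4. **Output.** Return $\hat\psi_k^v$, the average over players of the final value of $z_0$.

**Theorem 4 (Finite-sample error).** *For every league satisfying A1–A3 and every $k\ge2$,*
$$\mathsf E|\hat\psi_k^v-\psi_k^v|\le56\,k\,M^{-1/2^k}.$$

The priority rule is what avoids a logarithmic loss. Noise enters an intermediate account only while that account is small, so the league cannot wait for a large fluctuation and then end the career.

## 5 Case Studies

We apply the theory to two questions about a league. Both studies are theoretical.

### 5.1 The Talent Distribution and the Cost of Poor Players

Let $\beta=\lim_n n\,\mathcal E_n(|x|)\approx0.2802$ be the constant of Bernstein (1914).

**Theorem 5 (Exact constants).** *Under A1–A3, as $M\to\infty$,*
$$\inf_{\hat\Gamma}\sup\mathsf E\,W_1(\hat\Gamma,\Gamma)\sim\frac{\pi}{2\log_2\log M},\qquad \mathcal R(\varphi_-)\sim\frac{\beta}{2\log_2\log M}.$$
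*Here $\hat\Gamma$ ranges over estimators that are nonnegative measures on $[-1,1]$ with the same mass as $\Gamma$.*

For $m$ unit-variance normal observations with means in $[-1,1]$, Cai and Low (2011) show that the minimax root mean squared error for the average absolute mean is asymptotic to $\beta\log\log m/\log m$. Survivorship keeps the approximation constant but replaces $\log m/\log\log m$ by $\log_2\log M$. The latter is about 4 when $M=10^7$.

### 5.2 Guaranteed Contracts

Suppose $K=Jq$ and attempts are awarded in blocks of $q$, so that every $N_a$ is a multiple of $q$. Subject to this and to A1–A3, the policy is unrestricted. Let $\mathcal R_J$ be the minimax risk over such leagues.

**Theorem 6 (Review dates).** *Fix $k\ge2$. For all $q\ge k$, $J\ge1$ and $m\ge m_0(k)$,*
$$\mathcal R_J(x^k)\ \asymp\ \rho:=\min_{1\le j\le k}\Big(\frac{J^{\,j-1}}{m}\Big)^{1/2^{\,k-j+1}},$$
*with constants depending only on $k$.*

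For the second and third moments, the rates are
$$\min\{(J/m)^{1/2},\ m^{-1/4}\}\qquad\text{and}\qquad\min\{J/m^{1/2},\ (J/m)^{1/4},\ m^{-1/8}\}.$$
A bounded number of reviews restores the parametric rate, however well informed the decisions are. Once $J\ge\sqrt m$, the rate is $m^{-1/2^k}$, as it is without contracts.

## 6 Discussion

The talent distribution can be recovered without a model for who gets to play, but its moments differ greatly in difficulty. An accuracy of $y$ requires on the order of $y^{-4}$ careers for the second moment and $y^{-8}$ for the third. At realistic league sizes, precise statements about the shape of the distribution must therefore rest on further assumptions. Theorem 6 shows that one assumption about the timing of decisions, visible in the career lengths, is enough for any fixed moment.

The results have limits. We assume constant ability, which excludes aging and injury. We treat the benchmark as known. If it is fitted on earlier data, the theorems describe ability relative to the fitted benchmark. The least favorable policies are intricate, and actual teams may pose an easier problem. Finally, the constant in Theorem 4 is not optimized, and the limits in Theorem 5 should not be read as finite-sample approximations.

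## References

Adusumilli, K., Gu, J., and Tao, J. (2026). Empirical Bayes for compound adaptive experiments. arXiv:2609.17158.

Beneš, V. E., Shepp, L. A., and Witsenhausen, H. S. (1980). Some solvable stochastic control problems. *Stochastics* 4.

Bernstein, S. (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica* 37.

Brown, L. D. (2008). In-season prediction of batting averages: A field test of empirical Bayes and Bayes methodologies. *Annals of Applied Statistics* 2.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Chen, J. (2022). Empirical Bayes when estimation precision predicts parameters. arXiv:2212.14444.

Chernozhukov, V., Fernández-Val, I., and Galichon, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* 96.

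Diggle, P., Farewell, D., and Henderson, R. (2007). Analysis of longitudinal data with drop-out: Objectives, assumptions and a proposal. *Journal of the Royal Statistical Society, Series C* 56.

Efron, B. and Morris, C. (1975). Data analysis using Stein's estimator and its generalizations. *Journal of the American Statistical Association* 70.

Favard, J. (1937). Sur les meilleurs procédés d'approximation de certaines classes de fonctions par des polynomes trigonométriques. *Bulletin des Sciences Mathématiques* 61.

Greenshtein, E. and Ritov, Y. (2026). Empirical Bayes estimation of the mean of a function of the latent variable with applications to the treatment of nonresponse. arXiv:2607.07516.

Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

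Nguyen, Q. and Matthews, G. J. (2024). Filling the gaps: A multiple imputation approach to estimating aging curves in baseball. *Journal of Sports Analytics* 10.

Nikolskii, S. M. (1946). On the best approximation by polynomials of functions satisfying a Lipschitz condition. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* 10.

Norris, J. (1986). Simplified Malliavin calculus. *Séminaire de Probabilités* XX.

Osborne, J. A. and Levine, R. (2017). Shrinkage estimation of NFL field goal success probabilities. *Journal of Sports Analytics* 3.

Robbins, H. and Zhang, C.-H. (1988). Estimating a treatment effect under biased sampling. *Proceedings of the National Academy of Sciences* 85.

Staw, B. M. and Hoang, H. (1995). Sunk costs in the NBA: Why draft order affects playing time and survival in professional basketball. *Administrative Science Quarterly* 40.

Susmann, H. P. and D'Alessandro, A. (2026). The counterfactual combine: A causal framework for player evaluation. arXiv:2602.23233.

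Tian, K., Kong, W., and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.

Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.

Wald, A. (1944). On cumulative sums of random variables. *Annals of Mathematical Statistics* 15.

Wu, M. C. and Carroll, R. J. (1988). Estimation and comparison of changes in the presence of informative right censoring by modeling the censoring process. *Biometrics* 44.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48.

## Appendix A. Upper bounds

A league has at most $mK$ attempts. For predictable coefficients with $|c_i|\le V$, orthogonality of martingale increments gives
$$\Big\|\frac\varepsilon m\sum_ic_i(\xi_i-\varepsilon\theta_{A_i})\Big\|_2\le\frac V{\sqrt m}.\tag{1}$$
Taking $c_i=1$ shows that $\hat\psi_1=(\varepsilon/m)\sum_i\xi_i$ has error at most $m^{-1/2}$. The rest of Theorem 1(1) follows from Theorem 4.

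### A.1 Proof of Theorem 4

The only properties of $M$ used here are $1\le M\le\min(m,K^2)$. If $r>1$, the error is at most 1 and the bound holds. Assume $r\le1$. The definitions give $V_k=4$ and $V_j=4V_{j+1}^2/r\ge16V_{j+1}$, as well as
$$\varepsilon V_j\le r/4\ \ (j\ge2),\qquad \varepsilon^2V_j\le r/4\ \ (j\ge1),\qquad V_1/\sqrt m\le r/4 .$$
In particular $\varepsilon\le r$. Fix a player and write $\theta=\theta_a$.

*Accounting.* A transfer from account $j$ changes $\sum_l\theta^lz_l$ by $\varepsilon sV_j\theta^{j-1}(\xi-\varepsilon\theta)$. At the end of the career, therefore,
$$\sum_{l=0}^k\theta^lz_l=\theta^k\varepsilon^2\sum_{t\le N_a}v_{a,t}+\varepsilon\sum_{\text{transfers}}sV_j\theta^{j-1}(\xi-\varepsilon\theta).\tag{2}$$
By (1), the average over players of the last term has $L_2$ norm at most $r/4$.

*Intermediate accounts.* An active account moves toward zero without crossing it. For $1\le j<k$, the only other change in $z_j$ occurs when $j+1$ is active. Then $|z_j|<r$ beforehand, and the change is at most $r/4$. Thus $|z_j|\le2r$ at all times. Also $z_k\ge0$.

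*The top account.* Define
$$\Phi=z_k+\sum_{j=1}^{k-1}z_j^2/V_{j+1}^2 .$$
Suppose account $j$ is active. Three changes affect $\Phi$.

- The withdrawal lowers $\Phi$ by at least $4\varepsilon^2$. For $j=k$ this holds because $V_k=4$. For $j<k$, the decrease is $(2|z_j|\varepsilon^2V_j-\varepsilon^4V_j^2)/V_{j+1}^2\ge r\varepsilon^2V_j/V_{j+1}^2=4\varepsilon^2$.
- If $j\ge2$, the credit to account $j-1$ changes $\Phi$ by $g\xi+\varepsilon^2\xi^2$. Here $g=2s\varepsilon z_{j-1}/V_j$ is predictable and $|g|\le\varepsilon r/2$. The change is at most $g(\xi-\varepsilon\theta)+2\varepsilon^2$. If $j=1$, the credit does not affect $\Phi$, and we put $g=0$.
- The deposit adds at most $\varepsilon^2$.

The total change is at most $-\varepsilon^2+g(\xi-\varepsilon\theta)$. By Hoeffding's lemma, $e^{\Phi/r^2}$ is multiplied in conditional expectation by at most
$$\exp\{-\varepsilon^2/r^2+\varepsilon^2/(8r^2)\}\le1.$$

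If no account is active, then $\Phi\le2r$, and $\Phi$ increases by at most $\varepsilon^2\le r^2$. In that case $e^{\Phi/r^2}$ increases by at most $2\varepsilon^2r^{-2}e^{2/r}$. Attempts by other players do not change $\Phi$.

Sum these bounds over the steps of the league, of which at most $K$ belong to this player. The final value satisfies
$$\mathsf Ee^{\Phi/r^2}\le1+2r^{-2}e^{2/r}\le3r^{-2}e^{2/r}.$$
Jensen's inequality gives $\mathsf Ez_k\le2r+r^2\log(3/r^2)\le4r$.

By (2) and $|\theta|\le1$, the error is at most
$$2(k-1)r+4r+r/4\le56\,k\,M^{-1/2^k}.\qquad\square$$

### A.2 Upper bounds in Theorems 2 and 5

For a polynomial $f$, let $|f|_1$ be the sum of the absolute values of its coefficients. Its Chebyshev coefficients are at most $2\|f\|_\infty$ in size, and the Chebyshev recurrence gives $|T_j|_1\le3^j$. Thus $|f|_1\le3^{n+1}\|f\|_\infty$ when $f$ has degree at most $n$.

Take $n=d_-$, so that $M^{-1/2^n}=\exp(-2^{d-n})\le e^{-d^2}$. Define $\hat\psi(f)$ linearly from $\hat\psi_1,\dots,\hat\psi_n$ and the observed mass $\psi_0$. By Theorem 1(1),
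$$\mathsf E\sup_{\deg f\le n,\ \|f\|_\infty\le1}|\hat\psi(f)-\psi(f)|\le3^{n+1}\cdot56n^2e^{-d^2}\le e^{-d}/3\tag{3}$$
for large $M$. The best approximation $f$ to $\varphi$ has $\|f\|_\infty\le2\|\varphi\|_\infty$, and $\Gamma$ has mass at most 1. The estimator $\hat\psi(f)$ therefore proves the upper bound in Theorem 2.

For $W_1$ we use Favard's (1937) theorem, after the substitution $x=\cos u$. It provides a linear operator $\mathcal U_n$ that multiplies the Chebyshev coefficients of degree at most $n$ by fixed constants and discards the rest. The operator preserves constants, and
$$\|\varphi-\mathcal U_n\varphi\|_\infty\le\frac{\pi}{2(n+1)}\qquad\text{for every 1-Lipschitz }\varphi .$$
The map $\varphi\mapsto\hat\psi(\mathcal U_n\varphi)$ is integration against a signed measure $\tilde\Gamma$ of mass $\psi_0$. In computing $W_1$ we may assume $\varphi(0)=0$, so that $\|\mathcal U_n\varphi\|_\infty\le3$. By (3),
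$$\mathsf EW_1(\tilde\Gamma,\Gamma)\le\frac\pi{2(n+1)}+e^{-d}.$$

Now clip the distribution function of $\tilde\Gamma$ to $[0,\psi_0]$ and rearrange it increasingly. Neither operation increases its $L_1$ distance to the distribution function of $\Gamma$ (for rearrangement, see Chernozhukov et al., 2009). Placing any remaining mass at 1 gives a nonnegative estimator with the same bound, which is asymptotic to $\pi/(2d)$. $\square$

### A.3 Upper bound in Theorem 6

The $(j+1)$th term in the minimum defining $\rho$ is at most the $j$th exactly when $J^{j+1}\le m$. The minimum is therefore attained at the smallest $j<k$ with $m\le J^{j+1}$, or at $j=k$ if there is none. Fix this $j$. Below, $C$ depends only on $k$.

In each played block, take $j$ consecutive groups of $\lfloor q/j\rfloor$ attempts. Let $W$ be the product of the $j$ group averages of $\xi/\varepsilon$. A block that is begun is completed. Conditioning on one group at a time shows that, given the past at the start of the block,
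$$\mathsf EW=\theta^j,\qquad\mathsf EW^2\le(1+K/\lfloor q/j\rfloor)^j\le(3kJ)^j .$$
By telescoping the product, $W-\theta^j$ is a sum over the block's attempts of predictable multiples of $\xi-\varepsilon\theta$. Errors from different blocks are thus orthogonal, even when careers are interleaved. This remains true after multiplication by coefficients known at the start of each block.

If $j=k$, sum $W/(mJ)$ over all played blocks. There are at most $mJ$ of them, so the error is at most $C(J^{k-1}/m)^{1/2}=C\rho$.

If $j<k$, run the ledger with $v\equiv1$, with degree $k'=k-j+1$, and with $M'=m/J^{j-1}$ in place of $M$. Then $1\le M'\le\min(m,J^2)$ and $r=16\rho$. We may assume $r\le1$.

Let $B_{a,i}$ be the signed amount withdrawn from account 1 during block $i$ of player $a$. It satisfies $|B_{a,i}|\le V_1/J\le r/4$. Repeat the accounting in (2) without the credits to account 0, and multiply by $\theta_a^{j-1}$. The bounds of Section A.1 give
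$$\mathsf E\Big|\psi_k-\frac1m\sum_{a,i}\theta_a^jB_{a,i}\Big|\le Cr .$$
Estimate $\theta_a^jB_{a,i}$ by $W_{a,i+1}B_{a,i}$ whenever block $i+1$ is played. Omitting each player's last block costs at most $r/4$. The added noise has $L_2$ norm at most
$$m^{-1}\{mJ(V_1/J)^2(3kJ)^j\}^{1/2}\le CV_1/\sqrt{M'}\le Cr .\qquad\square$$

## Appendix B. Lower bounds

### B.1 Binary leagues

Assume $K\ge4$. Careers are played one after another, with abilities drawn independently from a prior of finite support. Given ability $x$, the scores $\xi_1,\dots,\xi_K$ of a potential full career are independent signs with mean $\varepsilon x$.

Let $\mathsf Q$ be the law of fair signs, and let $\|\cdot\|_2$ now denote the $L_2(\mathsf Q)$ norm. Put
$$S_t=\varepsilon\sum_{s\le t}\xi_s,\qquad L_t(x)=\prod_{s\le t}(1+\varepsilon x\xi_s).$$
Since $\log L_t(x)=\frac t2\log(1-\varepsilon^2x^2)+\varepsilon^{-1}S_t\operatorname{artanh}(\varepsilon x)$ and $\mathsf E_{\mathsf Q}L_t(x)^2=(1+\varepsilon^2x^2)^t$, we have
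$$e^{-1-2|S_t|}\le L_t(x)\le e^{2|S_t|},\qquad L_t(1)+L_t(-1)\ge1,\qquad\|L_t(x)\|_2^2\le e.\tag{4}$$

Let $2^{-t}\alpha_t(x)$ be the probability that a player has ability $x$, produces a given history of length $t$, and is then retained. Define $\kappa_t(x)$ in the same way for release at time $t$. Then
$$\alpha_t(x)=\alpha_{t-1}(x)(1+\varepsilon x\xi_t)-\kappa_t(x).$$
Conversely, any adapted nonnegative solution with $\alpha_0$ equal to the prior and $\alpha_K=0$ defines a league: release with probability $\kappa_t/(\alpha_t+\kappa_t)$. An observed career of length $t$ has probability $2^{-t}\sum_x\kappa_t(x)$. Moreover,
$$\mathsf E\psi(\varphi)=\varepsilon^2\sum_{t=0}^{K-1}\mathsf E_{\mathsf Q}\int\varphi\,d\alpha_t .\tag{5}$$

Suppose two binary leagues have data laws at total variation distance at most $\tau$, and their values of $\mathsf E\psi(\varphi)$ differ by $2\Delta$. In each league, $\psi(\varphi)$ has standard deviation at most $\|\varphi\|_\infty/\sqrt m$. Integrating the triangle inequality against the minimum of the two data laws shows that every estimator has error at least
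$$\Delta(1-\tau)-\|\varphi\|_\infty/\sqrt m\tag{6}$$
in one of the leagues. If the single-career laws have $\chi^2$ divergence at most $y^2\le1/m$, then $\tau\le\frac12(e^{my^2}-1)^{1/2}\le y\sqrt m$.

### B.2 Concealing a difference between two leagues

Fix $k\ge2$. Let $U$ consist of $k$ equally spaced points from $-1$ to $1$, and let $P(x)=\prod_{u\in U}(x-u)$, so that $|P|_1\le2^k$. Let $\lambda_u$ be the Lagrange polynomials of $U$. Their denominators have absolute value
$$\{2/(k-1)\}^{k-1}\,i!\,(k-1-i)!\ge e^{-(k-1)},$$
so $|\lambda_u|_1\le6^k$.

Let $q$ divide $K$, and call the multiples of $q$ *review dates*. Put $h=(q-1)/K$. Fix a review date $t_0<K$ and write $\ell_t=L_t/L_{t_0}$. For $D\ge2$, $w,p\in(0,1)$ and $\eta>0$, define
$$\Lambda=\frac{12^ke^{1+2D}}{wp},\qquad y_k=2\Lambda\eta,\qquad y_j=y_{j+1}(y_{j+1}+\sqrt h)\quad(1\le j<k).$$

**Lemma 7.** *Let $\sigma$ be a finitely supported signed measure that annihilates polynomials of degree less than $k$. Assume that*
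$$\Big\|\int P\ell_t\,d\sigma\Big\|_2\le\eta\quad(t_0\le t\le K),\qquad y_k+\sqrt h\le2^{-k-1}.$$
*Suppose two leagues, labeled $\pm$, have been specified through time $t_0$, with equal observable release probabilities. On $\{|S_{t_0}|\le D\}$, suppose $\alpha^+_{t_0}-\alpha^-_{t_0}=\sigma$ and $\alpha_{t_0}^\pm(u)\ge wL_{t_0}(u)$ for $u\in U$. Elsewhere suppose $\alpha^\pm_{t_0}=0$.*

*The leagues can be completed using releases at review dates only, with all remaining players released at a stopping time $T\in[t_0,K]$, so that the following hold.*

*(a) The single-career laws have $\chi^2$ divergence at most $y_1^2$. If $q=1$ and $y_2\le\varepsilon/2$, they can be made identical.*

*(b) $\mathsf Q(T<K,\ \max_t|S_t|\le D)\le p$. In each league, the probability of release strictly between $t_0$ and $T$ is at most $kw/2$.*

*(c) For $t\ge t_0$, on $\{t<T\}$, the measure $\alpha_t^+-\alpha_t^-$ equals $\ell_t\sigma$ outside $U$. For $0\le j<k$,*
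$$\Big\|1\{t<T\}\int x^j\,d(\alpha_t^+-\alpha_t^-)\Big\|_2\le2\eta(y_k+\sqrt h).$$

*Proof.* We first construct the difference between the leagues on all histories, and then show that releases can produce it.

*Step 1: the difference process.* Put $R_j=y_j/\Lambda$ and $r_j=\Lambda R_{j+1}^2$. Then $R_k=2\eta$, $R_j=r_j+\sqrt hR_{j+1}$, and $R_1\le\dots\le R_k$. Starting from $\nu_{t_0}=\sigma$, define
$$\nu_t=(1+\varepsilon x\xi_t)\nu_{t-1}-\zeta_t,\qquad f_j(t)=\int x^j\,d\nu_t .$$
Before $\zeta_t$ is subtracted, the $j$th moment is
$$\tilde f_j(t)=f_j(t-1)+\varepsilon\xi_tf_{j+1}(t-1).$$

At a review date, for $1\le j<k$, let $o_{j,t}$ be $\tilde f_j(t)$ minus its projection onto $[-r_j,r_j]$. At other times put $o_{j,t}=0$. Let $\zeta_t$ be the signed measure on $U$ with total mass zero and moments $o_{1,t},\dots,o_{k-1,t}$. Since $\zeta_t(u)=\int\lambda_u\,d\zeta_t$,
$$|\zeta_t(u)|\le6^k\sum_j|o_{j,t}|.\tag{7}$$
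Outside $U$ we have $\nu_t=\ell_t\sigma$.

*Step 2: moment bounds.* We show by induction on $t$ that
$$\|f_j(t)\|_2\le R_j\quad(1\le j\le k),\qquad\|f_0(t)\|_2\le R_1 .$$
At $t_0$, the moments below $k$ vanish. For $1\le j<k$, the variable $f_j(t)$ is its value at the latest review date, which is at most $r_j$ in size, plus at most $q-1$ orthogonal increments of norm at most $\varepsilon R_{j+1}$. This gives the bound $R_j$.

The process $f_0$ is a $\mathsf Q$-martingale with at most $K$ increments, each of norm at most $\varepsilon R_1$. This gives its bound.

Finally, $P$ vanishes on $U$, and $x^k-P$ has degree less than $k$. Hence, at every time including $t_0$,
$$\|f_k(t)\|_2\le\eta+2^kR_{k-1}=\eta+2^{k+1}\eta(y_k+\sqrt h)\le R_k .$$

*Step 3: the cost of the corrections.* Projection gives $f_j(t)^2\le\tilde f_j(t)^2-2r_j|o_{j,t}|$. Also
$$\mathsf E_{\mathsf Q}\tilde f_j(t)^2\le\mathsf E_{\mathsf Q}f_j(t-1)^2+\varepsilon^2R_{j+1}^2 .$$
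Summing over $t$ yields
$$\mathsf E_{\mathsf Q}\sum_t|o_{j,t}|\le\frac{R_{j+1}^2}{2r_j}=\frac1{2\Lambda}.\tag{8}$$

If $q=1$ and $y_2\le\varepsilon/2$, we may instead project $\tilde f_1$ onto $\{0\}$. Then $f_1\equiv f_0\equiv0$, and the bounds of Step 2 remain valid. The final bound in (8) also holds, because $\mathsf E_{\mathsf Q}\sum_t|o_{1,t}|\le K\varepsilon R_2\le1/(2\Lambda)$.

Put $B=we^{-1-2D}/(2\cdot6^k)$. Let $T$ be the first review date $t\ge t_0$ at which $|S_t|>D$ or $\sum_{t_0<s\le t}\sum_j|o_{j,s}|>B$. Set $T=K$ if there is none. By (8) and Markov's inequality, the second condition is ever met with $\mathsf Q$-probability at most $k/(2\Lambda B)\le p$.

*Step 4: the releases.* For $t_0<t<T$, let $\kappa_t^+$ and $\kappa_t^-$ be the positive and negative parts of $\zeta_t$. At $T$, release everyone. By (4) and (7),
$$\sum_{t_0<t<T}\frac{\kappa_t^\pm(u)}{L_t(u)}\le e^{1+2D}6^kB=\frac w2 .\tag{9}$$
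A release lowers $\alpha_t^\pm(u)/L_t(u)$ by $\kappa_t^\pm(u)/L_t(u)$. This ratio therefore stays at least $w/2$ until the final release, so the releases are feasible.

Take the expectation of (9) under the law of scores for ability $u$, and sum over $u\in U$. This bounds the probability of release strictly between $t_0$ and $T$ by $kw/2$, completing (b). By construction $\alpha_t^+-\alpha_t^-=\nu_t$ for $t<T$, so Step 2 gives (c).

Since $\zeta_t$ has mass zero, observable release probabilities agree before $T$. They also agree when $T=t_0$. When $T>t_0$, the total released masses at $T$ differ by $f_0(T)$. Each is at least $\frac w2\{L_T(1)+L_T(-1)\}\ge w/2$. By optional stopping,
$$\chi^2\le\frac2w\|f_0(T)\|_2^2\le\frac2wR_1^2\le y_1^2 .$$
If $f_0\equiv0$, the laws coincide. This proves (a). $\square$

### B.3 Lower bounds in Theorems 1 and 6

We treat both together. For Theorem 1(2), take $q=1$, $J=K$ and $\rho=M^{-1/2^k}$. For Theorem 6, take $\varphi=x^k$ and $\rho$ as stated there, and assume first that $J\ge J_0$ for a large constant $J_0\ge4$. Constants depend only on $\varphi$ and $k$.

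*The two leagues.* Let $g$ be the polynomial of degree less than $k$ that interpolates $\varphi$ on $U$. By hypothesis, $(\varphi-g)(x_*)\ne0$ for some $x_*\notin U$. After changing the sign of $\varphi$ if needed, this value is positive. Set
$$\sigma=\gamma\Big(\delta_{x_*}-\sum_{u\in U}\lambda_u(x_*)\delta_u\Big).$$
This measure annihilates polynomials of degree less than $k$. By (4), we may take $\eta=2^{k+1}\gamma$.

Let $D=2$, $p=1/4$, $w=1/\{2(k+1)\}$ and $t_0=q\lceil J/2\rceil$. Choose $\gamma$ so that $y_k=c_0\rho$, for a small constant $c_0$.

Both leagues use the uniform prior on $U\cup\{x_*\}$ and release nobody before $t_0$. If $|S_{t_0}|>2$, they release everyone. Otherwise league $+$ releases the negative part of $\sigma$, and league $-$ releases its positive part. These parts have equal mass.

For small $c_0$, we have $|\sigma(x)|\le6^k\gamma\le we^{-5}\le wL_{t_0}(x)$ on this event. The mass available at $x$ is $2wL_{t_0}(x)$. Thus all hypotheses of Lemma 7 hold when $c_0$ is small and $J_0$ is large.

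*Indistinguishability.* If $q=1$, then $y_1\le c_0M^{-1/2}$ and $y_2\le c_0M^{-1/4}$. Lemma 7(a) gives identical laws when $M=K^2$, and $\tau\le c_0$ when $M=m$.

For Theorem 6, let $F(x)=x\max(x,J^{-1/2})$. Its iterates from $\rho\le1$ are nonincreasing, so the squaring steps all come first. For some $j$, therefore,
$$F^{\circ(k-1)}(\rho)=\rho^{2^{k-j}}J^{-(j-1)/2}\le m^{-1/2}.$$
The function $F$ is increasing, $F(cx)\le cF(x)$ for $0\le c\le1$, and $y_j\le2F(y_{j+1})$. Induction gives $y_1\le2^{k-1}c_0m^{-1/2}$ when $c_0\le2^{-k}$. In both settings, $\tau\le1/2$.

*Separation.* By (5) and Lemma 7(c), the difference between the expected targets is at least
$$\gamma(\varphi-g)(x_*)\,\varepsilon^2\sum_{t=t_0}^{K-1}\mathsf E_{\mathsf Q}[1\{t<T\}\ell_t(x_*)]-2\eta|g|_1(y_k+\sqrt h).$$
Kolmogorov's inequality and Lemma 7(b) give $\mathsf Q(T=K,\ \max_t|S_t|\le2)\ge1/2$. On that event $\ell_t(x_*)\ge e^{-9}$. Since $K-t_0\ge K/3$, the first term is at least a constant times $\gamma$. The second is at most half as large when $c_0$ is small and $J_0$ is large.

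By (6), the risk is at least $c\rho-\|\varphi\|_\infty/\sqrt m$, with $c$ unchanged if $J_0$ is increased. In Theorem 1, $\rho\ge M^{-1/4}$. In Theorem 6, $\rho\ge\min\{m^{-1/4},(J/m)^{1/2}\}$. The subtracted term is thus at most $c\rho/2$ for large $M_0$, $m_0$ and $J_0$.

*Few reviews.* It remains to treat $J<J_0$ in Theorem 6, where $\rho\le Cm^{-1/2}$. Give every player a full career of independent signs, with all abilities equal to $1/2$ or all equal to $1/2+1/(4\sqrt m)$. The $\chi^2$ divergence per attempt is at most $1/(8mK)$, so $\tau\le1/2$. The targets are deterministic and differ by at least $cm^{-1/2}$. The argument for (6), now without its last term, completes the proof. $\square$

### B.4 Lower bound in Theorem 2, and completion of Theorem 5

Let $n=d_+$ and $k=\lceil d\rceil+1$. We may assume $\mathcal E_n(\varphi)>0$. There are finitely supported probability measures $H^\pm$ on $[-1,1]$ with equal moments through degree $n$ and
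$$\int\varphi\,d(H^+-H^-)=2\mathcal E_n(\varphi).$$
They are the normalized positive and negative parts of the divided difference on $n+2$ Chebyshev alternation points.

Take $q=1$, $t_0=0$, $D=3\sqrt n$ and $w=p=e^{-4n}$. Use the priors
$$G^\pm=(1-kw)H^\pm+w\sum_{u\in U}\delta_u,\qquad\sigma=G^+-G^- .$$
Then $\Lambda\le C^n$ for an absolute constant $C$.

The coefficients of $L_t(x)$, as a polynomial in $x$, are orthogonal under $\mathsf Q$. The $i$th has squared norm $\varepsilon^{2i}\binom ti\le1/i!$. The integral $\int Px^i\,d\sigma$ vanishes for $i\le n-k$ and is at most $2^{k+1}$ in size otherwise. We may therefore take
$$\eta=2^{k+2}/\sqrt{(n-k)!}.$$

As $d\to\infty$, we have $n\sim d$ and $\log(n-k)!\sim C_0d$. For a large enough absolute $C_0$ and all large $M$, it follows that $y_k\le2^{-k-1}$. Hence Lemma 7 applies, and
$$y_1=y_k^{2^{k-1}}\le e^{-2^d}=1/M,\qquad y_2\le M^{-1/2}.$$
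The laws can be made identical if $M=K^2$. If $M=m$, then $\tau\le m^{-1/2}$.

Hoeffding's maximal inequality and Lemma 7(b) give
$$\mathsf Q(T<K)\le2e^{-9n/2}+e^{-4n}\le3e^{-4n}.$$
By (4) and the Cauchy–Schwarz inequality, $T<K$ has probability at most $3e^{-2n}$ under each ability. Adding earlier releases, a career is shorter than $K$ with probability at most $5e^{-2n}$.

In each league, $\mathsf E\psi(\varphi)$ is therefore within $5e^{-2n}\|\varphi\|_\infty$ of $\int\varphi\,dG^\pm$. Since $\mathcal E_n(\varphi)\le\|\varphi\|_\infty$, (6) gives
$$\mathcal R(\varphi)\ge\mathcal E_n(\varphi)-(kw+5e^{-2n}+2m^{-1/2})\|\varphi\|_\infty\ge\mathcal E_n(\varphi)-e^{-d}\|\varphi\|_\infty$$
for large $M$. This proves Theorem 2.

For Theorem 5, note that $d_\pm\sim d$ and $\mathcal E_n(\varphi_-)=\frac12\mathcal E_n(|x|)$ for $n\ge1$. Theorem 2 gives $\mathcal R(\varphi_-)\sim\beta/(2d)$.

The minimax $W_1$ risk is at least $\mathcal R(\varphi)$ for every 1-Lipschitz $\varphi$ with $\varphi(0)=0$. Nikolskii (1946) proved that the supremum of $\mathcal E_n(\varphi)$ over these functions is asymptotic to $\pi/(2n)$. Theorem 2 is uniform in $\varphi$, so the risk is at least $(1-o(1))\pi/(2d)$. This matches Section A.2. $\square$

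## Appendix C. Career totals

**Proof of Proposition 3.** Let $n=\lfloor(K-1)/6\rfloor$, and let $p_x^t$ be the mass function of a sum of $t$ independent signs with mean $\varepsilon x$. Define
$$D_1=\int_{-1}^0p_u^{2n}\,du,\qquad D_{-1}=\int_0^1p_u^{2n}\,du,\qquad D_0=-D_1-D_{-1}.$$

The generating function of one sign is affine in $u$. Write $g_x$ for the generating function of $p_x^{2n+1}$. Up to a common factor, the generating functions of $D_1$, $D_{-1}$ and $D_0$ are $g_0-g_{-1}$, $g_1-g_0$ and $g_{-1}-g_1$. Consequently,
$$\sum_xD_x=0,\qquad\sum_xD_x*p_x^{2n+1}=0,\tag{10}$$
where the sums run over $x\in\{-1,0,1\}$.

For $0\le j\le n$,
$$\frac{p_0^{2n}(2j)}{p_0^{4n}(2j)}=\frac{p_0^{2n}(0)}{p_0^{4n}(0)}\prod_{i=1}^j\frac{1-\frac{2i-1}{n+i}}{1-\frac{2i-1}{2n+i}}\le2e^{-j^2/(6n)}.$$
Here we used the usual bounds on central binomial coefficients, the inequality $(1-a)/(1-b)\le e^{b-a}$ for $0\le b\le a<1$, and $\frac1{n+i}-\frac1{2n+i}\ge\frac1{6n}$. With (4), symmetry and $6n\le K$, this gives
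$$p_u^{2n}(2j)/p_x^{4n}(2j)\le2e^{1+8\varepsilon|j|-\varepsilon^2j^2}\le2e^{17}.$$
Thus $|D_x|\le4e^{17}p_x^{4n}$.

Draw abilities uniformly from $\{-1,0,1\}$ and give each player $4n$ attempts. In league $\pm$, a player with ability $x$ and total score $s$ receives exactly $2n+1$ further attempts with probability
$$\frac12\pm\frac{e^{-17}D_x(s)}{8\,p_x^{4n}(s)},$$
and is otherwise released. By (10), the two leagues have the same law of career length and total score.

Both $D_1$ and $D_{-1}$ have mass 1. The values of $\mathsf E\psi_2$ therefore differ by
$$\frac{e^{-17}}{6}\cdot\frac{2n+1}{K}\ge\frac{e^{-17}}{24}.$$
Apply (6) to the totals, with $\tau=0$. $\square$
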